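# Optimal Scheduling of Constant-Stepsize Gradient Updates for Linear Regression Tasks over Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server learns a linear regression model in dimension $n$ by stochastic gradient descent with a fixed stepsize. A node sees $T$ batches of $N$ samples, and its only action is to forward at most $K$ of the resulting gradients. For data whose density lies between two Gaussian bounds, and for fixed $N\ne n$, we show that the minimax excess loss of the final weights has order

$$T^{-1}+T^{-\frac2s\left[1-(1-s/n)^K\right]},\qquad s=\min\{N,n\}.$$

For $n\ge3$, the full-data rate $1/T$ therefore takes about $n\log2$ transmissions if $N=1$, takes order $\log\log T$ transmissions if $N=2$, and is unattainable if $N\ge3$. The same law determines how many tasks can share one link. On such a link, at a fixed non-integer number of slots per task, greedy scheduling by true performance gain has the worst-case exponent of an optimal informed scheduler in dimension $n+2$. For Gaussian data with known, well-conditioned covariance, $N<n$ and stepsize of order $1/n$, the single-task law holds uniformly in $n$, with $T/n$ in place of $T$, up to logarithmic factors.

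## I. Introduction

When data are collected in one place and a model is trained in another, every update costs a transmission. Many methods save communication by skipping updates, including lazy aggregation [3], scheduling by update magnitude [4] and censoring of small residuals [5].

Gatsis [1], [2] proposed to judge a stochastic gradient by its *performance gain*, the decrease in loss that it would cause. If the data distribution is known, sending the gradients whose gain exceeds $\lambda$ takes $O(1/\lambda)$ transmissions and reaches a neighborhood of the optimum. For several tasks on one link, [1] proposed serving the task with the largest gain. It left open the analysis of that rule, as well as guarantees for unknown distributions.

Selection is known to be powerful in other models. A teacher who knows the optimum can make a gradient learner converge geometrically [6]. Logarithmically many retained samples, up to polynomial factors, can encode a running estimate [7]. Offline, $2n$ weighted samples reproduce a least-squares fit, whereas fewer than $n$ can be arbitrarily bad [8]. Reordering a finite dataset gives errors that decay polynomially in the number of updates [9], [10], and selection schedules for online active learning have been optimized through limiting differential equations [11]. To our knowledge, none of these results determines the best accuracy of a node that can only forward or drop each gradient as it arrives.

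This paper determines that accuracy. The answer rests on a one-step law. If the weights are at distance $r$ from a target, then a fresh update brings them within distance $\delta r$ with probability of order $r^s\delta^n$. The factor $\delta^n$ is the cost of aiming, and $r^s$ is the cost of finding a gradient that is short enough. Among $T$ candidates, the best one therefore moves the distance from $r$ to about $r^{1-s/n}T^{-1/n}$. We prove that a causal rule can realize this recursion and that no causal rule can beat it. For example, in dimension $100$, forwarding $69$ single-sample gradients asymptotically reproduces least squares on the whole stream, while $68$ lose a power of $T$.

The idea of steering a learner toward a target comes from [6], and that of conveying an estimate through selected data appears in [7]. Acceptance probabilities inversely proportional to the remaining time are classical in optimal stopping [12]. Bounds on logarithmic progress are familiar from evolution strategies [13].

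Section II sets up the problem. Section III treats a single task, multiple tasks and the greedy rule. Section IV gives bounds that are uniform in the dimension.

## II. Problem Setup

### A. Model for each learning task

A task is a distribution $\mu$ of pairs $(x,y)\in\mathbb R^n\times\mathbb R$. Its loss and excess loss are

$$J(w)=\tfrac12\mathbb E(y-x^Tw)^2,\qquad \mathcal E(w)=J(w)-J(w^*),$$

where $w^*$ minimizes $J$. Let $\mathcal P$ be the class of tasks with $\|w^*\|\le1$ whose density $p$ satisfies

$$A^{-1}e^{-A\|z\|^2}\le p(z)\le Ae^{-\|z\|^2/A},\qquad z\in\mathbb R^{n+1}.\tag{1}$$

The linear model need not be correct. We fix $A$ large enough that $\mathcal P$ contains the *standard Gaussian tasks*, in which $x\sim\mathcal N(0,I)$, $y=x^Tw^*+\xi$ with independent $\xi\sim\mathcal N(0,1)$, and $\|w^*\|\le1$. By (1), $\mathcal E(w)\asymp\|w-w^*\|^2$ uniformly over $\mathcal P$.

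In each slot $k=0,\dots,T-1$, the node draws $N$ fresh independent samples and computes

$$g_k=\frac1N\sum_{i=1}^Nx_i(x_i^Tw_k-y_i).$$

### B. Scheduling problem for a single task

As in [1], the server has a fixed stepsize $\varepsilon>0$ and runs

$$w_{k+1}=w_k-\varepsilon\alpha_kg_k,\qquad w_0=0,\qquad\alpha_k\in\{0,1\}.\tag{2}$$

A *scheduler* chooses $\alpha_k$ from the data up to and including slot $k$, and may randomize. It has *budget* $K$ if always $\sum_k\alpha_k\le K$. It is *informed* if it may also depend on $\mu$. We write

$$R(T,K)=\inf\ \sup_{\mu\in\mathcal P}\mathbb E\,\mathcal E(w_T),$$

with the infimum over schedulers of budget $K$ that do not know $\mu$.

### C. Scheduling problem for multiple tasks

There are $m$ tasks in $\mathcal P$ with independent data. Each follows (2), and at most one may transmit in a slot. A scheduler may inspect the current and past data of all tasks. Its cost is the average of the $m$ final excess losses.

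Throughout, $N\ne n$ and $s=\min\{N,n\}$. For real $\nu\ge s$ define

$$\gamma_K(\nu)=\frac2s\left[1-\Big(1-\frac s\nu\Big)^K\right],\qquad\gamma_K=\gamma_K(n),\tag{3}$$

with $0^0=1$. Logarithms are natural. Unless stated otherwise, the positive constants $c,C$ and those implicit in $\asymp$ depend only on $n,N,A,\varepsilon$.

## III. Proposed Scheduling Approach

### A. Scheduling a single task

We first prove the one-step law for Gaussian data, keeping track of the dimension for use in Section IV.

**Lemma 1 (Gaussian step).** *Let $N<n$, and let $Z\in\mathbb R^{N\times n}$ and $\xi\in\mathbb R^N$ have independent standard normal entries. For $u,h\in\mathbb R^n$ with $r=\|u\|>0$, and $\tau>0$, put*

$$u'=u-\tfrac1nZ^T(Zh-\tau\xi).$$

*For $0<\delta\le1$ and $\Lambda=1+n(1-\delta^2)$,*

$$c\Lambda^{-1/2}e^{-C\Lambda(r^2+\|h\|^2)}\le\frac{\mathbb P(\|u'\|\le\delta r)}{r^N\delta^n}\le C\Lambda^{N-1}.\tag{4}$$

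*Moreover, $\mathbb P(\|u'\|\le\rho)\le C\rho^N$ for all $\rho>0$. Here the constants depend only on $N$ and on upper and lower bounds for $\tau$.*

*Proof.* We use the following standard facts [14]. The row space of $Z$ is uniformly distributed and independent of the singular values $\sigma_1,\dots,\sigma_N$. Their product is distributed as a product of independent variables $\chi_n,\dots,\chi_{n-N+1}$. If $P$ is the projection on the row space, then $W=1-\|Pu\|^2/r^2$ has the Beta$(a,N/2)$ law, where $a=(n-N)/2\asymp n$.

Since $\mathbb E\chi_k^{-1}\le2/\sqrt k$ for $k\ge2$,

$$\mathbb E\prod_i\sigma_i^{-1}\le Cn^{-N/2}.\tag{5}$$

The step lies in the row space, so $\|u'\|^2=r^2W+\|Pu'\|^2$. Up to a null set, the event in (4) is therefore $\|Pu'\|\le D$, where $D=r(\delta^2-W)_+^{1/2}$. Given $Z$, the vector $Pu'$ is Gaussian on the row space, with mean $Pu-Z^TZh/n$ and principal standard deviations $\tau\sigma_i/n$.

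The normalizing factor of the Beta density has order $n^{N/2}$. Substituting $W=\delta^2t$ gives

$$n^{N/2}\,\mathbb ED^N\asymp r^N\delta^n\,n^N\int_0^1t^{a-1}(1-t)^{N/2}(1-\delta^2t)^{N/2-1}\,dt.\tag{6}$$

*Upper bound.* The conditional density of $Pu'$ is at most $C\prod_i(n/\sigma_i)$. By (5) and independence, the probability in (4) is at most $Cn^{N/2}\mathbb ED^N$. Since $1-t\le1-\delta^2t\le1-t+\Lambda/n$, the integral in (6) is at most

$$\int_0^1t^{a-1}(1-t+\Lambda/n)^{N-1}dt\le C\Lambda^{N-1}n^{-N}.$$

Here we used $\int_0^1t^{a-1}(1-t)^jdt\le j!/a^{j+1}$.

The same density bound gives $\mathbb P(\|u'\|\le\rho)\le Cn^{N/2}\rho^N$. This proves the last assertion in a narrower form than stated: **its constant, unlike those in (4), carries a factor $n^{N/2}$.** We use that assertion only for fixed $n$.

*Lower bound.* By (5), the identity $\mathbb E\sum_i\sigma_i^2=Nn$ and Markov's inequality, with probability at least $1/2$ all $\sigma_i$ lie in $[c\sqrt n,C\sqrt n]$. On this event the conditional mean has norm at most $r\sqrt{1-W}+C\|Ph\|$. Also $D\le r\sqrt{1-W}$. The conditional probability is thus at least

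$$c\,n^{N/2}D^N\exp\big(-Cn[r^2(1-W)+\|Ph\|^2]\big).$$

Invariance under orthogonal maps that fix $u$ gives

$$\mathbb E\big[\|Ph\|^2\mid W\big]\le\|h\|^2\Big(1-W+\frac N{n-1}\Big).$$

Apply Jensen's inequality conditionally on $W$, and keep only $1-\frac1n\le t\le1-\frac1{2n}$. On this range $\frac1{2n}\le1-W\le\frac\Lambda n$. The exponential factor is then at least $e^{-C\Lambda(r^2+\|h\|^2)}$, and the range contributes at least $c\Lambda^{-1/2}n^{-N}$ to the integral in (6). ∎

**Lemma 2 (One-step law).** *Let $\mu\in\mathcal P$, let $g$ be a fresh gradient at $w$, and let $r=\|w-v\|>0$. For all $\rho>0$,*

$$\mathbb P(\|w-\varepsilon g-v\|\le\rho)\le Cr^{s-n}\rho^n.\tag{7}$$

*If $\rho\le r$ and $w,v$ lie in a fixed bounded set, this probability is also at least $cr^{s-n}\rho^n$, where $c$ depends on the set.*

*Proof.* By (1), the law of a batch is bounded above and below by constant multiples of centered isotropic Gaussian laws. Under such a law with variance $\sigma_0^2$, the vector $w-\varepsilon g-v$ has the form $u'$ of Lemma 1, with $u=w-v$, $\tau=n\varepsilon\sigma_0^2/N$ and $h=\tau w$.

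If $N<n$ and $\rho\le r$, both claims follow from (4), because $1\le\Lambda\le n+1$. If $\rho>r$, use $C\rho^N\le Cr^{N-n}\rho^n$.

If $N>n$, then given $Z$ the vector $u'$ has a Gaussian density on $\mathbb R^n$ bounded by $C\prod_{i\le n}\sigma_i^{-1}$. This bound is integrable, since the chi variables involved have at least $N-n+1\ge2$ degrees of freedom. For the lower bound, all $\sigma_i$ lie in $[1,2]$ with positive probability, and then the density is bounded below on bounded sets. ∎

Choose a constant $E_0$ with $\mathcal E(0)\le E_0$ on $\mathcal P$, and call $q=\mathcal E(w)/E_0$ the *level* of the task. Let $q'$ be the level after the candidate update. Since $q\asymp\|w-w^*\|^2$, Lemma 2 gives

$$\mathbb P(q'\le z)\asymp q^{s/2}(z/q)^{n/2},\qquad0<z\le q\le1.\tag{8}$$

**The scheduling rule.** The rule uses a nonnegative function $r(w)$ with $r(0)\le1$, which measures distance to a target. Its parameters are $\nu\ge s$, $b\in(0,1]$ and an integer $S\ge1$. Put

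$$\theta=1-s/\nu,\qquad a_i=4(\nu+i)^2/\nu.$$

The node starts with $i=K$ credits and a clock $t=S+1$. In each slot, with $r=r(w_k)$ and $r'=r(w_k-\varepsilon g_k)$, it proceeds as follows.

1. While $i\ge1$ and $br^s\le a_i/t$, discard one credit.
2. If $i\ge1$, request the link when
$$r'\le r^\theta\Big(\frac{a_i}{bt}\Big)^{1/\nu}.\tag{9}$$
3. If the node transmits, spend one credit. If no node requests the link, decrease $t$ by one.

Whenever there are requests, one of them is granted. At $t=1$, step 1 discards all remaining credits, so a single node finishes within $S+K$ slots. When $r^2$ is the level, (9) is the gain test of [1] with a threshold that depends on the current loss, the remaining credits and the remaining time.

**Lemma 3 (Performance of the rule).** *Let $r_{\min}\ge0$. Suppose that, conditionally on the past,*

$$\mathbb P(r'\le\delta r)\ge br^s\delta^\nu\quad\text{for all }\delta\in(0,1],\text{ whenever }r_{\min}<r\le1.\tag{10}$$

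*Then the final distance satisfies*

$$\mathbb Er_{\rm end}^2\le r_{\min}^2+e^8(bS/\nu)^{-\gamma_K(\nu)}.$$

*This remains true if other nodes use the link, provided that their requests in each slot are conditionally independent of this node's current batch.*

*Proof.* After step 1, the right side of (9) is $\delta r$ with $\delta^\nu=a_i/(btr^s)<1$. So $r$ never increases. By (10), a request has probability at least $a_i/t$ as long as $i\ge1$ and $r>r_{\min}$.

Let $t_i$ be the clock when credit $i$ is spent or discarded. In both cases the distance changes from $r$ to at most $r^\theta(a_i/(bt_i))^{1/\nu}$. For a discarded credit, this is just the condition in step 1. Put $\omega_i=2\theta^{i-1}/\nu$, so that $\sum_{i\le K}\omega_i=\gamma_K(\nu)\le2$. Iterating and using $t_i\ge t_1$,

$$r_{\rm end}^2\le\prod_{i=1}^K\Big(\frac{a_i}{bt_i}\Big)^{\omega_i}\le\Big(\frac{bS}\nu\Big)^{-\gamma_K(\nu)}\Big(\frac{S+1}{t_1}\Big)^2\prod_{i=1}^K\Big(\frac{a_i}\nu\Big)^{\omega_i}.\tag{11}$$

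The logarithm of the last product is at most

$$\sum_i\omega_i(\log4+2i/\nu)\le2\log4+4/s^2<7.$$

To control $t_1$, consider

$$Y=t^{-2}\prod_{j=1}^i\frac{a_j}{a_j-2}.$$

Freeze $Y$ when $i=0$, and set it to zero once $r\le r_{\min}$. Losing a credit decreases $Y$. If another node requests the link, the clock does not move, so $Y$ cannot increase. If no other node does, the expected factor by which $Y$ changes is at most

$$\frac{a_i}t\cdot\frac{a_i-2}{a_i}+\Big(1-\frac{a_i}t\Big)\Big(1-\frac1t\Big)^{-2}\le\frac{1-2/t}{(1-1/t)^2}\le1.$$

Thus $Y$ is a supermartingale. Since $\sum_j\log\frac{a_j}{a_j-2}\le\sum_j\nu/(\nu+j)^2\le1$,

$$\mathbb E\Big[\Big(\frac{S+1}{t_1}\Big)^2\mathbf 1\{r_{\rm end}>r_{\min}\}\Big]\le e.$$

Together with (11), this proves the claim. ∎

The converse allows schedulers that plan ahead, including ones that deliberately increase the loss.

**Lemma 4 (Limit for every scheduler).** *Let $r(0)=1$, $\nu\ge s$ and $H=BT/\nu\ge1$. Suppose that for all $w$ and $0<\rho\le r(w)$,*

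$$\mathbb P\big(r(w-\varepsilon g)\le\rho\big)\le B\,r(w)^{s-\nu}\rho^\nu.\tag{12}$$

*Consider any informed scheduler, on a private or shared link, and let $\kappa$ be its number of transmissions for this task. There is a random variable $L\ge0$ with $\mathbb EL\le1$ such that, almost surely,*

$$r(w_T)^2\ge e^{-2L}H^{-\gamma_\kappa(\nu)}.$$

*Proof.* Let $\bar r_k=\min_{j\le k}r(w_j)$ and $r_k'=r(w_k-\varepsilon g_k)$. Because $s\le\nu$, conditionally on the past,

$$\mathbb P(r_k'\le\rho)\le B\bar r_k^{\,s-\nu}\rho^\nu\qquad\text{for }\rho\le\bar r_k.$$

With $\theta=1-s/\nu$, define in every slot, whether or not it is used,

$$L_k=\mathbf 1\{r_k'<\bar r_k\}\left[\log\frac{\bar r_k^{\,\theta}H^{-1/\nu}}{r_k'}\right]_+.$$

For $\ell\ge0$, the event $L_k>\ell$ requires $r_k'\le\min\{\bar r_k,\ \bar r_k^{\,\theta}H^{-1/\nu}e^{-\ell}\}$. Its probability is at most $BH^{-1}e^{-\nu\ell}=(\nu/T)e^{-\nu\ell}$. Hence $\mathbb EL_k\le1/T$, and $L=\sum_kL_k$ has mean at most one.

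The running minimum changes at most $\kappa$ times. At each change,

$$\log\bar r_{k+1}\ge\theta\log\bar r_k-\nu^{-1}\log H-L_k.$$

Iterating from $\bar r_0=1$ gives $\log\bar r_T\ge-\frac12\gamma_\kappa(\nu)\log H-L$. ∎

**Theorem 1 (Tradeoff with known distribution).** *Let $N\ne n$, $\mu\in\mathcal P$, $T\ge1$ and $K\ge0$. Every informed scheduler with budget $K$ has*

$$\mathbb E\,\mathcal E(w_T)\ge c\|w^*\|^2T^{-\gamma_K},$$

*and some informed scheduler with budget $K$ has $\mathbb E\,\mathcal E(w_T)\le CT^{-\gamma_K}$.*

*Proof.* For the lower bound assume $w^*\ne0$, and take $r(w)=\|w-w^*\|/\|w^*\|$. Lemma 2 gives (12) with $\nu=n$ and a constant $B\ge n$. Apply Lemma 4 and $\mathbb Ee^{-2L}\ge e^{-2}$.

For the upper bound, silence suffices if $T<8$. Otherwise replace $K$ by $\min\{K,\lfloor T/4\rfloor\}$. This increases $T^{-\gamma_K}$ by a factor of at most $\exp(2e^{-\lfloor T/4\rfloor/n}\log T)\le C$. Run the rule with $r=\sqrt q$, $\nu=n$ and $S=\lfloor T/4\rfloor$. By (8), condition (10) holds with a constant $b$ and $r_{\min}=0$, and Lemma 3 applies. ∎

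### B. Practical scheduling scheme

When $\mu$ is unknown, the node stays silent for $T_0$ slots and computes the least-squares fit to the data of those slots. Let $v$ be the projection of this fit on the unit ball. The node then runs the rule with $r(w)=\|w-v\|$. After the fit, each decision costs $O(Nn)$ operations.

**Theorem 2 (Tradeoff with unknown distribution).** *Let $N\ne n$. Uniformly in $T\ge1$ and $K\ge0$,*

$$R(T,K)\asymp T^{-1}+T^{-\gamma_K}.$$

*Proof.* Let $\Sigma=\mathbb Exx^T$ and let $\hat\Sigma$ be its empirical version. If $\lambda_{\min}(\hat\Sigma)\ge\lambda_{\min}(\Sigma)/4$, then

$$\|v-w^*\|\le C\Big\|\frac1{NT_0}\sum_ix_i(y_i-x_i^Tw^*)\Big\|.\tag{13}$$

The summands are independent and centered, with second moments bounded by (1). The eigenvalue condition fails with probability at most $C/T_0$ by Chebyshev's inequality, and always $\|v-w^*\|\le2$. Thus $\mathbb E\|v-w^*\|^2\le C/T_0$.

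Take $T_0=\lfloor T/2\rfloor$, and choose $S$ and the budget as in Theorem 1. Conditionally on $v$, Lemma 2 gives (10) with $\nu=n$, $r_{\min}=0$ and a constant $b$ that does not depend on $\mu$. So $\mathbb E\|w_T-v\|^2\le CT^{-\gamma_K}$, which proves the upper bound.

Theorem 1 with $\|w^*\|=1$ gives the lower bound $cT^{-\gamma_K}$. For the other term, regard $w_T$ as an estimator based on $NT$ samples. Take a Gaussian linear model with covariance $\Sigma$ and noise variance $\sigma^2$. Give the coordinates of $w^*$ independent priors proportional to $\cos^2(\pi\sqrt n\,t/2)$ on $|t|\le n^{-1/2}$. The van Trees inequality [15] states that every estimator then satisfies

$$\mathbb E(w_{T,i}-w_i^*)^2\ge\big(NT\,\Sigma_{ii}/\sigma^2+\pi^2n\big)^{-1}.\tag{14}$$

For the standard Gaussian tasks this gives $R(T,K)\ge c/T$. ∎

**Corollary 1 (Communication needed for the full-data rate).** *Fix $n\ge3$ and $N\ne n$, and let $T\to\infty$.*

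1. *If $N=1$, then $R(T,K)=O(1/T)$ if and only if eventually*
$$K\ge K^*(n):=\left\lceil\frac{\log2}{\log\frac n{n-1}}\right\rceil.$$
*With budget $K^*(n)$, a scheduler that does not know $\mu$ achieves $\sqrt T\,(w_T-\hat w_T)\to0$ in probability for every $\mu\in\mathcal P$ with $\|w^*\|<1$. Here $\hat w_T$ is the least-squares fit to all $T$ samples.*
2. *If $N=2$, then $R(T,K)=O(1/T)$ if and only if*
$$K\ge\frac{\log\log T}{\log\frac n{n-2}}-O(1).$$
3. *If $N\ge3$, then $R(T,K)\ge cT^{-2/s}$ for every budget, so the rate $1/T$ is unattainable.*

*Proof.* The rate statements follow from Theorem 2 and (3).

For the remaining claim, $n^K\ne2(n-1)^K$ when $n\ge3$, so $\gamma_{K^*}>1$. Use $S=\lfloor T/\log T\rfloor$ and $T_0=T-S-K^*$. Lemma 3 gives $\mathbb E\|w_T-v\|^2=o(1/T)$. With probability tending to one the projection is inactive and $v=\hat w_{T_0}$. Finally,

$$\hat w_t-w^*=\Sigma^{-1}\frac1t\sum_{i\le t}x_i(y_i-x_i^Tw^*)+o_P(t^{-1/2}),$$

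and $T_0/T\to1$. Hence $\sqrt T(\hat w_{T_0}-\hat w_T)\to0$ in probability. ∎

**Example 1.** The logarithmic mean inequality gives

$$n-1<1\Big/\log\tfrac n{n-1}<n-\tfrac12,\tag{15}$$

so $K^*(n)=n\log2+O(1)$. For $n=3,10,100,1000$, the thresholds are $2,7,69,693$. The server thus needs fewer samples than it has parameters, because the choice of samples also carries information.

### C. Scheduling multiple tasks

Every node runs the same rule, and simultaneous requests are resolved arbitrarily. The nodes exchange no gains. Beyond its own task, a node needs to know only whether the link was idle.

**Theorem 3 (Shared link).** *Let $N\ne n$ and $T,m\to\infty$ with $T/m\to\beta\in(0,\infty)$, where $\beta$ is not an integer. Put $K=\lfloor\beta\rfloor$. The minimax expected average excess loss over $\mathcal P^m$ has order $T^{-1}+T^{-\gamma_K}$. For informed schedulers it has order $T^{-\gamma_K}$. The constants may depend on $\beta$.*

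*Proof.* Give each node $K$ credits, and set $T_0=S=\lfloor(T-Km)/2\rfloor\asymp T$. After the first $T_0$ slots, every slot either spends a credit or advances the common clock. So all nodes finish by time $T_0+S+Km\le T$. Lemma 3 applies to each node, and the upper bounds follow as in Theorems 1 and 2.

For the lower bound, take $\|w^*\|=1$ for every task. There is $\eta>0$ such that, for large $T$, at most $T/(K+1)\le(1-2\eta)m$ tasks receive more than $K$ transmissions. The expected number of tasks whose variable $L$ in Lemma 4 exceeds $1/\eta$ is at most $\eta m$. Hence in expectation at least $\eta m$ tasks have excess loss at least $ce^{-2/\eta}T^{-\gamma_K}$.

For unknown distributions, (14) with independent priors for the tasks gives the term $c/T$. ∎

For $N=1$ and $n\ge3$, one link can therefore carry any load below $1/K^*(n)$ tasks per slot, with every task learned at the rate $1/T$ of its entire data stream. Any higher load costs a power of $T$.

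### D. Other approaches in the literature: Greedy scheduling

The greedy rule of [1] serves the task with the largest true gain $J^j(w^j_k)-J^j(w^j_k-\varepsilon g^j_k)$. We let it stay idle when no gain is positive.

This rule can make a task wait for a contraction of its distance by $\delta$ only while the competing gains are within a fraction $\delta^2$ of its excess loss. That changes $\delta^n$ into $\delta^{n+2}$, as the next theorem confirms.

**Theorem 4 (Exponent of the greedy rule).** *Let $N\ne n$ and $T,m\to\infty$ with $T/m\to\beta\in(1,\infty)$, where $\beta$ is not an integer. Put $K=\lfloor\beta\rfloor$ and $\gamma'=\gamma_K(n+2)$. For every $\zeta>0$, the following hold under the greedy rule with probability tending to one.*

*(a) For any tasks in $\mathcal P$, every final excess loss is at most $T^{-\gamma'+\zeta}$.*

*(b) For standard Gaussian tasks whose optimal weights are independent and uniform in the unit ball, the average final excess loss is at least $T^{-\gamma'-\zeta}$.*

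*Proof.* We work with levels, which never increase and so stay at most one. Put $\vartheta=1-s/(n+2)>0$. It suffices to prove the claims for small $\zeta$, with a constant multiple of $\zeta$ in the exponents.

Given the past and the other tasks' batches, a task wins a slot exactly when $q'<z$, for some threshold $z\le q$. Ties have probability zero. By (8),

$$\mathbb P(q'\le y\mid q'<z)\asymp(y/z)^{n/2},\qquad0<y\le z.\tag{16}$$

*Part (a).* Let $m_1=m^{1-\zeta}$ and $Q_*=4^{K+1}m_1^{-\gamma'}$. Define

$$Q_0=1,\qquad d_i=(m_1Q_i^{s/2})^{-2/(n+2)},\qquad Q_{i+1}=(1-d_i)Q_i,$$

and stop when $Q_i\le Q_*$. Since $m_1Q_*^{s/2}\ge m_1^{\vartheta^K}\to\infty$, we have $d_i\le1/4$ for large $m$. Also $\sum_id_i\le\log(2/Q_*)=O(\log m)$.

For the analysis, divide time into stages. All tasks begin unmarked. Stage $i$ lasts as long as more than $d_im^{1-\zeta/2}$ unmarked tasks have levels in $(Q_{i+1},Q_i]$, and it may be empty. When it ends, mark the tasks that remain in this interval. During stage $i$, all unmarked levels are then at most $Q_i$. At most $Cm^{1-\zeta/2}\log m$ tasks are ever marked.

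Call a win *exceptional* if the winner is marked and has level at least $Q_*/2$. By (16), each such win halves the level with conditional probability at least $c$. One task can undergo only $O(\log m)$ of these halvings. The expected number of exceptional wins is therefore $O(m^{1-\zeta/2}\log^2m)$, and their number is $o(m)$ with probability tending to one.

In a slot of stage $i$, each task in the current interval offers $q'\le d_iq$ with probability at least $cQ_i^{s/2}d_i^{n/2}$. These events are conditionally independent, and their probabilities sum to at least $cm^{\zeta/2}$. Except with probability $Te^{-cm^{\zeta/2}}$, one of them occurs in every slot of every stage. The winning gain in stage $i$ is then at least $(1-2d_i)Q_i\ge Q_i/2$.

On this event, every winner in stage $i$ has $q\ge Q_i/2$, and an unmarked winner moves to

$$q'\le2d_iQ_i\le4m_1^{-2/(n+2)}q^\vartheta.$$

After $K$ such wins its level is at most $4^Km_1^{-\gamma'}=Q_*/4$, so it cannot win again during the stages. All wins by marked tasks during the stages are exceptional. Hence the stages end within $Km+o(m)$ slots, with every unmarked level at most $Q_*$.

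It remains to bring down the marked tasks. After the stages, any slot with an offered gain above $Q_*$ produces an exceptional win. So each task has at least $(\beta-K)m/2$ further slots in which no other task offers more than $Q_*$. In such a slot, a task with $q>2Q_*$ wins and halves its level with conditional probability at least $cQ_*^{s/2}\ge c/m_1$. It needs only $O(\log m)$ halvings. Comparison with a binomial variable of mean at least $cm^\zeta$, and a union bound over tasks, show that all final levels are at most $2Q_*$ with probability tending to one.

*Part (b).* We first show that a new level cannot be concentrated. Condition on the past, on the other tasks' batches and on a win. For every interval $I$ of length $\ell\le1$,

$$\mathbb P(\log q'\in I\mid q'<z)\le C\ell\log(e/\ell).\tag{17}$$

To see this, note that (7) holds for every center $v$. The candidate weights therefore have density at most $C\|v-w\|^{s-n}$ at $v$. The event in (17) lies in a shell $ye^{-\ell}\le q'\le y$ with $y\le z$.

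- If $y\le q/2$, the density on the shell is at most $Cq^{(s-n)/2}$, and its volume is at most $C\ell y^{n/2}$.
- If $y>q/2$, the part of the shell within distance $\rho$ of $w$ has volume at most $C\rho^{n-1}\min\{\rho,\ell\sqrt q\}$. Summing over dyadic $\rho\le C\sqrt q$ bounds the probability of the shell by $Cq^{s/2}\ell\log(e/\ell)$.

Dividing by the lower bound in (8) proves (17). The initial level satisfies the same bound, since its logarithm has density at most $n/2$.

Now fix a task, at time zero or just after a win, and let $q$ be its level. Imagine withdrawing it from the system from this time on. Let $\lambda_k\ge0$ be the winning gain of the remaining system in slot $k$, or zero if that system is idle. Under the conditioning in (17), the sequence $(\lambda_k)$ is independent of the task's new weights and future batches. The same holds at time zero. In the real system, the task next wins at the first slot with $q'<q-\lambda_k$.

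Put $d(q)=(Tq^{s/2})^{-2/(n+2)}$. Call the next win *lucky* if $d(q)\le1/2$ and $q'\le T^{-\zeta}d(q)q$. It can occur in two kinds of slots.

- Suppose $q-\lambda_k\ge d(q)q$. Given that the next win occurs in this slot, it is lucky with probability at most $CT^{-\zeta n/2}$, by (16). All these slots together contribute at most this amount.
- Suppose $0<q-\lambda_k<d(q)q$. By (8), a lucky candidate has probability at most $CT^{-\zeta n/2}/(Td(q))$. Here $\lambda_k<q<2\lambda_k$, so $d(q)\asymp d(\lambda_k)$, and $\log q$ lies in an interval of length $Cd(\lambda_k)$ determined by $\lambda_k$. By (17), this has probability at most $Cd(\lambda_k)\log T$. Each slot thus contributes at most $CT^{-1-\zeta n/2}\log T$.

The next win is therefore lucky with probability $O(T^{-\zeta n/2}\log T)=o(1)$.

With probability $1-o(1)$, the task starts above level $T^{-\zeta}$ and none of its first $K$ wins is lucky. Since $d(q)q=T^{-2/(n+2)}q^\vartheta$, induction shows that after $i\le K$ wins,

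$$q\ge T^{-\gamma_i(n+2)-(i+1)\zeta}.$$

The condition $d(q)\le1/2$ holds throughout this induction for small $\zeta$ and large $T$, because $\gamma'<2/s$.

By Markov's inequality, this holds for all but $o(m)$ tasks with probability tending to one. Since $\beta<K+1$, a fixed positive fraction of the tasks win at most $K$ times. This proves (b). ∎

Since $\gamma_K(n+2)<\gamma_K(n)$, the greedy rule loses a power of $T$ against the best informed scheduler in the worst case. Its cost in communication is nevertheless small. For $N=1$ and $n\ge3$, (15) gives $\gamma_{K^*(n)+2}(n+2)>1$. Two extra transmissions per task therefore suffice for it to reach the rate $1/T$ in probability.

## IV. Results in High Dimensions

The constants of Section III may grow quickly with $n$. For the Gaussian model used in the experiments of [1], the law already holds once $T/n$ is large.

**Theorem 5 (Uniformity in the dimension).** *Let $N<n$, $x\sim\mathcal N(0,\Sigma)$ and $y=x^Tw^*+\sigma\xi$, with independent $\xi\sim\mathcal N(0,1)$. Suppose that $\Sigma$ is known, and that its eigenvalues, $\sigma$ and $n\varepsilon$ lie in $[1/A,A]$. Let $M=T/n\ge3$, and let $R_G$ be the minimax expected excess loss over $\|w^*\|\le1$ with budget $K$. Then*

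$$c\left(\frac1M+\frac{M^{-\gamma_K}}{\log^2M}\right)\le R_G\le C\left(\frac1M+M^{-\gamma_K}\log M\right),$$

*where $c,C$ depend only on $A$ and $N$.*

*Proof.* All constants in this proof depend only on $A$ and $N$. For a target $v$, the vector $u=\Sigma^{-1/2}(w-v)$ is updated as in Lemma 1, with

$$h=\frac{n\varepsilon}N\Sigma^{1/2}(w-w^*),\qquad\tau=\frac{n\varepsilon\sigma}N.$$

For every $\eta\in(0,1]$,

$$\Lambda\le1+2n\log(1/\delta)\le(2/\eta)\delta^{-\eta n}.\tag{18}$$

Fix $\eta=1/((N+1)\log M)$ and $\nu_\pm=(1\pm\eta)n$, so that $\nu_-\ge N$. The derivative of $(1-p)^K$ with respect to $\log p$ has magnitude $Kp(1-p)^{K-1}\le1$. Hence $|\gamma_K(\nu_\pm)-\gamma_K|\le4\eta$ and $M^{-\gamma_K(\nu_\pm)}\asymp M^{-\gamma_K}$.

*Lower bound.* Take $v=w^*$ with $\|w^*\|=1$, and let $r(w)$ be $\|u\|$ divided by its initial value. By (4), and (18) applied with $\eta/N$, condition (12) holds with $\nu=\nu_-$ and $B=C(\log M)^{N-1}$. Since $\gamma_K(\nu_-)\le2/N$, Lemma 4 gives $R_G\ge cM^{-\gamma_K}/\log^2M$. Summing (14) over coordinates gives $R_G\ge c/M$.

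*Upper bound.* For bounded $M$, silence suffices. Otherwise choose $T_0$, $S$ and $v$ as in Theorem 2. Capping the budget at $\lfloor T/4\rfloor$ costs a factor of at most $\exp(2e^{1-M/4}\log M)\le C$.

A standard Gaussian $p\times n$ matrix has smallest singular value below $\sqrt p-\sqrt n-t$ with probability at most $e^{-t^2/2}$ [16]. So (13) holds except with probability $e^{-cT}$. Its summands have second moment at most $Cn$, which gives $\mathbb E\|v-w^*\|^2\le C/M$.

Write $\rho=\|u\|$, which is initially at most $\sqrt A$. When $\rho\ge\|v-w^*\|$, we have $\|h\|\le C\rho$. For such $\rho\le\sqrt A$, (4) gives

$$\mathbb P(\|u'\|\le\delta\rho)\ge c\Lambda^{-1/2}\rho^N\Big(\delta e^{-C_1\rho^2(1-\delta^2)}\Big)^n$$

for a constant $C_1$. Run the rule with the distance

$$r(w)=\phi(\rho),\qquad\phi(\rho)=\frac\rho{\sqrt A}\,e^{C_1(\rho^2-A)}.$$

The function $\phi$ is increasing, maps $[0,\sqrt A]$ onto $[0,1]$, and is comparable to $\rho$ there. Moreover,

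$$\tilde\delta:=\phi(\delta\rho)/\phi(\rho)=\delta e^{-C_1\rho^2(1-\delta^2)}\le\delta.$$

With (18), this yields $\mathbb P(r'\le\tilde\delta r)\ge c\sqrt\eta\,r^N\tilde\delta^{\nu_+}$. So (10) holds with $\nu=\nu_+$, $b=c/\sqrt{\log M}$ and $r_{\min}=\|v-w^*\|/\sqrt A$. The rule does not need to know $r_{\min}$. Lemma 3, applied conditionally on $v$, completes the proof. ∎

In particular, suppose that $N$ is fixed, $n\to\infty$, $T/n\to\infty$ and $K/n\to\beta$. Then

$$\frac{-\log R_G}{\log(T/n)}\longrightarrow\min\Big\{1,\ \frac2N\big(1-e^{-N\beta}\big)\Big\}.$$

The limit does not depend on the covariance, and for $N=1$ it reaches one at $\beta=\log2$.

## V. Concluding Remarks

For the scheduling model of [1], with $N\ne n$ and under the density condition (1), we have determined the tradeoff between transmissions and final accuracy, the load that a shared link supports, and the exponent of the greedy rule. Not knowing the distribution costs only the usual statistical error. The batch size has a much larger effect, because short gradients become rare when samples are averaged.

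The results concern nodes that can only forward or drop gradients. A node allowed to send arbitrary vectors could send its estimate directly. The lower bounds apply to the final iterate at a fixed stepsize, and they do not cover averaging or decreasing stepsizes. Our practical scheme pools data across slots, so it gives no guarantee for the single-batch gain estimate of [1]. The boundary case $N=n$ and data without a density are not treated here.
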